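# Gradient-Free Computation of Goldstein Stationary Points for All Multipliers in Nonsmooth Nonconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ Lipschitz objectives on $\mathbb R^n$ that are bounded below and accessible through exact or noisy two-point evaluations. We give a randomized method that, with high probability, returns a $(\delta,\epsilon)$-Goldstein stationary point for every multiplier in the simplex. Normalize the Lipschitz constant and the initial gap to one, and fix $m\ge3$. For $\delta,\epsilon\in(0,1]$, the expected number of queries is
$$\tilde O\Big(n\delta^{-1}\epsilon^{-3}\,(\epsilon\max\{\delta,\epsilon\})^{-(m-3)/2}\Big).$$
For three objectives this is, up to logarithms, the best known cost of a single stationary point. For noisy evaluations with $n\ge m$, $\delta\ge\epsilon$ and $\delta\epsilon$ sufficiently small, we prove a matching lower bound. The complexity in that regime is $\tilde\Theta(n\delta^{-(m-1)/2}\epsilon^{-(m+3)/2})$.

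**Keywords.** Nonsmooth nonconvex multiobjective optimization, Gradient-free method, Goldstein stationarity, Oracle complexity.

## 1. Introduction

A multiobjective problem rarely has a single answer. Each of its stationary points comes with a multiplier, a vector in the simplex that describes the trade-off among the objectives at that point. A user who has not yet chosen a trade-off needs stationary points for all multipliers. We study the cost of computing them when the objectives are only Lipschitz and only their values are available. In this introduction, the Lipschitz constant and the initial gap equal one, and $\delta,\epsilon\in(0,1]$.

For one objective, finite-time guarantees for Goldstein stationarity [12] begin with Zhang et al. [22]. Lin, Zheng and Jordan [17] treated gradient-free methods. Kornowski and Shamir [16] reached $O(n\delta^{-1}\epsilon^{-3})$ queries by using the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [6]. For noisy values, this rate is optimal under restrictions on the dimension and the parameters [20]; see also [21].

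For several objectives, Gebken and Peitz [11] developed a descent method based on Goldstein subdifferentials. Zhao, You and Chen [23, Theorem 4.3] proved a rate for a gradient-free method. Their bound is of order $((nM+1)/(\eta K))^{1/2}$ after $K$ iterations, with stepsize $\eta=O(\delta/\sqrt n)$ and batch sizes satisfying $\sum_k1/N_k\le M$. Since $\sum_kN_k\ge K^2/M$, that bound reaches $\epsilon$ only after order $n^2\delta^{-2}\epsilon^{-4}$ queries. It concerns one point, whose multiplier is not prescribed, and their experiments use repeated starts to obtain different trade-offs.

Several methods aim at many trade-offs at once. Weights that vary during a run were proposed as a heuristic in [15], and [14] adapts the weights to the geometry of the front. Path following over a grid of weights is analyzed for strongly convex objectives in [2], and front reconstruction for smooth objectives in [5]. For Lipschitz objectives, the best guarantee we know for all multipliers comes from running [16] at every point of an $\epsilon$-net of the simplex.

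We strengthen the theorem of [23] to all multipliers, under the same hypotheses and also with noise. The table gives query counts for fixed $m\ge3$, without logarithmic factors.

| Method | Multipliers | Queries |
|---|---|---|
| [23] | one, not prescribed | $n^2\delta^{-2}\epsilon^{-4}$ |
| [16] on a weighted sum | one | $n\delta^{-1}\epsilon^{-3}$ |
| [16] on a net | all | $n\delta^{-1}\epsilon^{-(m+2)}$ |
| Theorem 5.3, $\delta\ge\epsilon$ | all | $n\delta^{-(m-1)/2}\epsilon^{-(m+3)/2}$ |
| Theorem 5.3, $\delta\le\epsilon$ | all | $n\delta^{-1}\epsilon^{-m}$ |

Up to logarithms, all multipliers cost as much as one when $m\le3$. When $m\le5$, they cost a factor $n$ less than the single point of [23]. For fixed $\delta$, the method returns only $\tilde O(\epsilon^{-(m-1)/2})$ distinct points, although an $\epsilon$-net has order $\epsilon^{-(m-1)}$ elements. For $m>5$, it even makes fewer queries than the net has elements as $\epsilon\to0$. Theorem 6.1 shows that the fourth row is optimal up to logarithms for noisy values, provided $n\ge m$ and $\delta\epsilon$ is small.

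The proof combines three observations.

1. If the weights move as an approximate martingale, one budget of descent pays for many weights.
2. The multipliers valid at a given point form a convex set, so a few tests can certify a whole cell of weights.
3. A fixed family of cells may leave some weights uncertified. We reshape the cells by optimal transport, so that the remaining weights are spread among them, and we construct an approximate martingale that visits the new cells.

The exponent $(m-1)/2$ is familiar from Dudley's approximation of convex bodies [9]. Here it is attained without any global minimization.

Section 2 fixes the model. Section 3 builds a stationarity test and a descent routine, and Section 4 constructs the process of weights. Sections 5 and 6 prove the upper and lower bounds.

## 2. Preliminaries

We study
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)).\tag{2.1}$$

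**Assumption 2.1.** We have $F_i(x)=\mathbb E f_i(x,\xi)$, where each $f_i(\cdot,\xi)$ is $L(\xi)$-Lipschitz and $\mathbb E L(\xi)^2\le L^2$. The initial point satisfies $F_i(x^0)-\inf F_i\le\Delta$ for every $i$. The bounds $L$ and $\Delta$ are known.

A *query* specifies two points $y,y'$ and returns the vectors $f(y,\xi)$ and $f(y',\xi)$ for a fresh sample $\xi$. The case $f=F$ is the setting of [23]. We count queries only.

Let $\partial$ denote the Clarke subdifferential [4], and put
$$\partial_\delta F_i(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F_i(y),\qquad \partial_\delta F(x)=\operatorname{conv}\bigcup_{i=1}^m\partial_\delta F_i(x).$$
Each $\partial_\delta F_i(x)$ is compact, convex and contained in the ball of radius $L$. As in [11, 23], $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

For $w\in\mathbb R^m_+$, define the residual
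$$r(x,w)=\operatorname{dist}\Big(0,\sum_{i=1}^m w_i\,\partial_\delta F_i(x)\Big).$$
Let $\Lambda$ be the probability simplex in $\mathbb R^m$. Then $x$ is $(\delta,\epsilon)$-Goldstein stationary exactly when $r(x,\lambda)\le\epsilon$ for some multiplier $\lambda\in\Lambda$.

**Definition 2.2.** A *$(\delta,\epsilon)$-Goldstein selection* is a map $X:\Lambda\to\mathbb R^n$ such that $r(X(\lambda),\lambda)\le\epsilon$ for every $\lambda\in\Lambda$.

**Lemma 2.3.** On $\mathbb R^m_+$, the function $r(x,\cdot)$ is convex, positively homogeneous and $L$-Lipschitz for the $\ell_1$-norm.

*Proof.* By the minimax theorem,
$$r(x,w)=\max_{\|e\|\le1}\sum_i w_i\min_{g\in\partial_\delta F_i(x)}\langle g,e\rangle .$$
This is a maximum of linear functions of $w$ with coefficients in $[-L,L]$. □

Throughout, we write
$$\kappa=\frac L\epsilon,\qquad T=\frac{\Delta}{\delta\epsilon},\qquad A=\min\{T,\kappa^2\},$$
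and assume $\kappa,T\ge1$. Otherwise the constant map $x^0$ is a selection. Indeed, $r\le L$ on $\Lambda$, and a step from $x^0$ by $-\delta e$, with $e$ the maximizer above, lowers $\langle\lambda,F\rangle$ by at least $\delta\,r(x^0,\lambda)$.

The letters $c,C$ denote positive constants that depend only on $m$ and may change between occurrences.

## 3. Randomized Smoothing

Set $\rho=\min\{\delta/2,\Delta/L\}$. With $u$ uniform on the unit ball, define
$$\Phi_i(x)=\mathbb E F_i(x+\rho u)-\inf F_i,\qquad \Phi_w=\sum_iw_i\Phi_i .$$
Then $\Phi_i\ge0$ and $\Phi_i(x^0)\le2\Delta$. In this section, $w\in\mathbb R^m_+$ and $\|w\|_1\le3$. With $e$ uniform on the unit sphere, one query gives
$$g(y)=\frac n{2\rho}\big\langle w,\,f(y+\rho e,\xi)-f(y-\rho e,\xi)\big\rangle\,e .$$

**Lemma 3.1.** Each $\Phi_i$ is continuously differentiable, with $\nabla\Phi_i(y)\in\partial_\rho F_i(y)$. Moreover, $\mathbb E g(y)=\nabla\Phi_w(y)$ and $\mathbb E\|g(y)\|^2\le\sigma^2:=18nL^2$.

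*Proof.* All but the last bound are proved in [17]; see also [23, Lemmas 3.1, 3.4 and 4.1]. For fixed $\xi$, the scalar $\langle w,f(y+\rho e,\xi)-f(y-\rho e,\xi)\rangle/(2\rho)$ is an odd, $3L(\xi)$-Lipschitz function of $e$. For $n\ge2$, the Poincaré inequality on the sphere bounds its second moment by $9L(\xi)^2/(n-1)$, and $n^2/(n-1)\le2n$. The case $n=1$ is immediate. □

The next procedure is one block of the method of [6, 16]. Put
$$K=\lceil(32\sigma/\epsilon)^2\rceil,\qquad D=\frac{\delta}{2K},\qquad \eta=\frac{D}{\sigma\sqrt K},\qquad \omega=\frac{\delta\epsilon}{64}.$$
Let $\Pi_D$ be the projection onto the ball of radius $D$ centered at the origin.

An *episode at $(x,w)$* starts from $y_0=x$ and $d_1=0$. For $j=1,\dots,K$, it draws $s_j$ uniformly from $[0,1]$ and sets
$$z_j=y_{j-1}+s_jd_j,\qquad y_j=y_{j-1}+d_j,\qquad g_j=g(z_j),\qquad d_{j+1}=\Pi_D(d_j-\eta g_j).$$
Its *endpoint* is $y_K$. It *passes* if $\hat g=K^{-1}\sum_jg_j$ has norm at most $\epsilon/8$.

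**Lemma 3.2.** Let $q$ be the probability that an episode at $(x,w)$ passes.

(i) If $r(x,w)>\epsilon/4$, then $q\le1/16$.

(ii) $\mathbb E\Phi_w(y_K)\le\Phi_w(x)-\omega(3-4q)$.

*Proof.* Every $z_j$ is within $\delta/2$ of $x$. Hence $\bar g=K^{-1}\sum_j\nabla\Phi_w(z_j)$ belongs to $\sum_iw_i\partial_\delta F_i(x)$, and $\|\bar g\|\ge r(x,w)$. The errors $g_j-\nabla\Phi_w(z_j)$ are martingale differences, so
$$\mathbb E\|\hat g-\bar g\|^2\le\sigma^2/K\le(\epsilon/32)^2.$$
Chebyshev's inequality gives (i).

Integration along each step gives $\mathbb E\Phi_w(y_K)-\Phi_w(x)=\mathbb E\sum_j\langle g_j,d_j\rangle$. For every $d$ with $\|d\|\le D$, nonexpansiveness of the projection gives
$$\sum_j\langle g_j,d_j-d\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_j\|g_j\|^2 .$$
Choose $d$ to minimize $\langle\hat g,d\rangle$ and take expectations. We obtain
$$\mathbb E\Phi_w(y_K)-\Phi_w(x)\le-\frac\delta2\Big(\mathbb E\|\hat g\|-\frac\sigma{\sqrt K}\Big)\le-\frac\delta2\Big(\frac\epsilon8(1-q)-\frac\epsilon{32}\Big),$$
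which is (ii). □

Fix an integer $\ell$ with $\zeta:=e^{-\ell/16}\le1/2$, and define two routines.

- $\mathrm{Test}(x,w)$ runs $\ell$ independent episodes at $(x,w)$. It accepts if at least $\ell/4$ of them pass.
- $\mathrm{Descend}(x,w)$ runs $\mathrm{Test}(x,w)$ and returns $x$ on acceptance. On rejection it makes a *move*: it replaces $x$ by the endpoint of a fresh episode and repeats.

**Lemma 3.3.** If $r(x,w)>\epsilon/4$, then $\mathrm{Test}(x,w)$ accepts with probability at most $\zeta$. For every $x$, the output $x'$ and the number of moves $J$ of $\mathrm{Descend}(x,w)$ satisfy
$$\mathbb E\Phi_w(x')+\omega\,\mathbb EJ\le\Phi_w(x)+4\omega\zeta.\tag{3.1}$$

*Proof.* By Hoeffding's inequality, the test accepts with probability at most $\zeta$ when $q\le1/16$. It rejects with probability at most $\zeta$ when $q\ge1/2$. The first claim follows from Lemma 3.2(i).

For the second, consider the quantity
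$$\Phi_w(\text{current point})+\omega\cdot(\text{moves so far})-4\omega\zeta\,\mathbf 1\{\text{stopped}\}.$$
At a point with rejection probability $q'$, its expected increment is at most
$$\omega\big[q'(4q-2)-4\zeta(1-q')\big].$$
This is nonpositive if $q\le1/2$. It is also nonpositive if $q>1/2$, because then $q'\le\zeta\le1/2$. The quantity is thus a supermartingale bounded below. Hence $\mathbb EJ<\infty$, and Fatou's lemma gives (3.1). □

## 4. Randomized Weights

Let $k=m-1\ge2$ and $Q=[1/2,5/2]^k$. Fix $\gamma\in(0,1/4]$ and a finite nonempty set $U\subset[1,2]^k$, which will represent the weights still to be certified. No constant in this section depends on $U$ or $\gamma$. We use three known results.

**Lemma 4.1.** (i) [1] There are numbers $a_u$, $u\in U$, such that each of the sets
$$P_u=\{p\in[0,1]^k:\langle u,p\rangle-a_u\ge\langle u',p\rangle-a_{u'}\ \text{ for all }u'\in U\}$$
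has volume $1/|U|$.

(ii) [3] If $W(v)-\|v\|^2/(2\gamma)$ is convex, then the density proportional to $e^{-W}$ on $Q$ has covariance at most $\gamma I$.

(iii) [18] A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean.

With $a_u$ as in (i), define
$$\phi_0(v)=\max_{p\in[0,1]^k}\Big[\langle p,v\rangle-\max_{u\in U}(\langle u,p\rangle-a_u)\Big],\qquad \phi(v)=\phi_0(v)+\tfrac12\|v\|^2 .$$
We have $\phi_0(u)\le a_u$, and $\phi_0(v)\ge a_u+\langle p,v-u\rangle$ for $p\in P_u$. Therefore
$$P_u\subset\partial\phi_0(u),\qquad u+P_u\subset\partial\phi(u).$$
Also, $\phi$ is $4\sqrt k$-Lipschitz on $Q$.

For $p\in\mathbb R^k$, let
$$\psi(p)=\gamma\log\int_Qe^{(\langle p,v\rangle-\phi(v))/\gamma}\,dv,\qquad \pi_p(v)=e^{(\langle p,v\rangle-\phi(v)-\psi(p))/\gamma}\,\mathbf 1_Q(v).$$
The density $\pi_p$ is log-concave, with mean $\nabla\psi(p)$ and covariance $\gamma\nabla^2\psi(p)$. Lemma 4.1(ii) gives $0\preceq\nabla^2\psi\preceq I$. Consequently,
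$$\gamma\,\mathrm{KL}(\pi_{p'}\|\pi_p)=\psi(p)-\psi(p')-\langle\nabla\psi(p'),p-p'\rangle\le\tfrac12\|p-p'\|^2.\tag{4.1}$$

Let $\nu(p)=2^{-k}e^{-\|p\|_1}$. Under the joint density $\nu(p)\pi_p(v)$, let $\nu_v$ be the conditional density of $p$ given $v$. Our process is the Gibbs sampler
$$p_0\sim\nu,\qquad v_t\sim\pi_{p_t},\qquad p_{t+1}\sim\nu_{v_t}.\tag{4.2}$$
Chains of this form appear in [10], and samplers built on the log-Laplace transform $\psi$ appear in [13]. The next lemma uses the integration by parts of Diaconis and Ylvisaker [7].

**Lemma 4.2.** Coordinatewise, $\mathbb E[v_{t+1}\mid v_t]\le(1+2\gamma)v_t$.

*Proof.* The function $\log\nu_v$ is Lipschitz, with almost everywhere gradient
$$\frac{v-\nabla\psi(p)}\gamma-\operatorname{sign}(p).$$
Thus $\nu_v$ has an integrable weak gradient, whose integral is zero. It follows that
$$\mathbb E[v_{t+1}\mid v_t]=\mathbb E[\nabla\psi(p_{t+1})\mid v_t]=v_t-\gamma\,\mathbb E[\operatorname{sign}(p_{t+1})\mid v_t].$$
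Each coordinate of $v_t$ is at least $1/2$, which proves the claim. □

We next attach to each $u\in U$ a region of parameters $p$ for which $u$ lies well inside the distribution $\pi_p$.

**Lemma 4.3.** There are a constant $C_0\ge1$, a number $\theta\ge c/\log(1/\gamma)$ and pairwise disjoint sets $R_u\subset[-C_0,C_0]^k$, each of volume $\theta^k/|U|$, with the following properties. If $p$ is within distance $\sqrt\gamma$ of $R_u$, then

(i) every closed half-space containing $u$ has $\pi_p$-mass at least $e^{-11}$;

(ii) $\mathbb E_{v\sim\pi_p}\|v-u\|^2\le(k+6)\gamma$.

*Proof.* For $u'\in[3/4,9/4]^k$, restrict the integral defining $\psi$ to $u'+[-\gamma,\gamma]^k$. Jensen's inequality and the Lipschitz bound on $\phi$ give
$$\psi(p)\ge\langle p,u'\rangle-\phi(u')-C\gamma\log(1/\gamma)\qquad\text{for all }p.\tag{4.3}$$
On the other hand, $u+P_u\subset\partial\phi(u)$ gives
$$\psi(p)\le\langle p,u\rangle-\phi(u)+\gamma k\log2\qquad\text{for }p\in u+P_u.\tag{4.4}$$
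Taking $u'=u+p/(4\|p\|)$ in (4.3) shows that
$$\psi(p)-\langle p,u\rangle+\phi(u)\ge\|p\|/4-C.$$
Together with (4.4), this shows that $\psi(p)-\langle p,u\rangle$ has a minimizer $p_u$ with $\|p_u\|\le C$. At that minimizer, $\nabla\psi(p_u)=u$. Put
$$E_u(p)=\psi(p)-\psi(p_u)-\langle u,p-p_u\rangle=\gamma\,\mathrm{KL}(\pi_{p_u}\|\pi_p).$$
By (4.3) with $u'=u$ and by (4.4), we have $E_u\le C_1\gamma\log(1/\gamma)$ on $u+P_u$, for a constant $C_1\ge1$. Define
$$\theta=\frac1{C_1\log(1/\gamma)},\qquad R_u=(1-\theta)p_u+\theta(u+P_u).$$
These sets are uniformly bounded and have the stated volume. Since $E_u$ is convex and vanishes at $p_u$, we have $E_u\le\gamma$ on $R_u$.

Let $u\ne u'$, $p\in R_u$ and $p'\in R_{u'}$. Monotonicity of $\nabla\psi$ and of $\partial\phi_0$ gives
$$\langle p-p',u-u'\rangle\ge\theta\|u-u'\|^2>0.$$
Hence the sets are disjoint.

The function $E_u$ is nonnegative and has a $1$-Lipschitz gradient, so $\|\nabla E_u\|^2\le2E_u$. If $p$ is within $\sqrt\gamma$ of $R_u$, it follows that
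$$E_u(p)\le(1+\sqrt2+\tfrac12)\gamma\le3\gamma.$$
A closed half-space $H\ni u$ has $\pi_{p_u}(H)\ge1/e$, by Lemma 4.1(iii). The data-processing inequality then gives
$$3\ge\mathrm{KL}(\pi_{p_u}\|\pi_p)\ge e^{-1}\log\frac1{\pi_p(H)}-\log2,$$
which proves (i).

Finally, $\|\nabla\psi(p)-u\|^2=\|\nabla E_u(p)\|^2\le6\gamma$, and the covariance of $\pi_p$ has trace at most $k\gamma$. This proves (ii). □

Partition $\mathbb R^k$ into grid cubes of side $h=\sqrt{\gamma/(4k)}$. Let $\mathcal B$ be the collection of cubes that meet $[-C_0,C_0]^k$. The following estimate is a comparison with the electrical network on a grid; see [19] for the general method.

**Lemma 4.4.** There are a constant $c_0>0$ and an integer $N$, independent of $U$, with
$$1/\gamma\le N\le C\gamma^{-k/2}\log(1/\gamma),$$
such that each $B\in\mathcal B$ is visited by $p_0,\dots,p_{N-1}$ with probability at least $c_0$.

*Proof.* The chain $(p_t)$ is reversible with respect to $\nu$. Let $\mathsf P$ be its transition operator on $L^2(\nu)$. For a bounded function $\varphi$, put
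$$\hat\varphi(v)=\int\varphi\,d\nu_v,\qquad e_\varphi(p)=\int(\varphi(p)-\hat\varphi(v))^2\pi_p(v)\,dv .$$
The Dirichlet form of the chain is
$$\mathcal E(\varphi)=\langle\varphi,(I-\mathsf P)\varphi\rangle_\nu=\int e_\varphi\,d\nu .$$

If $p,p'$ lie in adjacent cubes, then $\|p-p'\|\le\sqrt\gamma$. By (4.1) and Pinsker's inequality, $\int\min\{\pi_p,\pi_{p'}\}\ge1/2$. Integrate the inequality
$$(\varphi(p)-\varphi(p'))^2\le2(\varphi(p)-\hat\varphi(v))^2+2(\varphi(p')-\hat\varphi(v))^2$$
against this minimum. The result is
$$(\varphi(p)-\varphi(p'))^2\le4\big(e_\varphi(p)+e_\varphi(p')\big).$$
Write $\varphi_B$ for the Lebesgue average of $\varphi$ over $B$. Since $\nu\ge c$ on the cubes of $\mathcal B$, averaging and summing over adjacent pairs gives
$$\sum_{B'\sim B''}(\varphi_{B'}-\varphi_{B''})^2\le C\gamma^{-k/2}\mathcal E(\varphi).\tag{4.5}$$

The cubes form a grid graph $\{1,\dots,M\}^k$ with $2\le M\le C/\sqrt\gamma$. Its Laplacian has an orthonormal cosine eigenbasis indexed by $j\in\{0,\dots,M-1\}^k$. The entries are bounded by $(2/M)^{k/2}$, and the eigenvalues are at least $4\|j\|^2/M^2$. By Cauchy–Schwarz in this basis, every $(\varphi_B-\varphi_{B'})^2$ is at most the left side of (4.5) times
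$$CM^{2-k}\sum_{j\ne0}\|j\|^{-2}\le C\log M.$$
Here we used $k\ge2$. Thus, for a constant $C_2\ge1$,
$$(\varphi_B-\varphi_{B'})^2\le C_2\gamma^{-k/2}\log(1/\gamma)\,\mathcal E(\varphi)\qquad(B,B'\in\mathcal B).\tag{4.6}$$

Let $N_0=8C_2\gamma^{-k/2}\log(1/\gamma)$ and $\vartheta=1-1/N_0$. Let $\tau$ be the first time $t\ge0$ with $p_t\in B$, and take
$$\varphi(p)=\mathbb E[\vartheta^\tau\mid p_0=p].$$
Then $\varphi=1$ on $B$ and $(I-\vartheta\mathsf P)\varphi=0$ outside $B$. Hence
$$\vartheta\,\mathcal E(\varphi)\le\langle\varphi,(I-\vartheta\mathsf P)\varphi\rangle_\nu=\langle1,(I-\vartheta\mathsf P)\varphi\rangle_\nu\le1-\vartheta .$$
So $\mathcal E(\varphi)\le2/N_0$, and (4.6) gives $\varphi_{B'}\ge1/2$ for every $B'\in\mathcal B$. Therefore
$$\mathbb E\vartheta^\tau=\int\varphi\,d\nu\ge2c_0$$
for a constant $c_0\in(0,1/4]$. Take $N=\lceil N_0\log(1/c_0)\rceil$. Then $\mathbb P(\tau<N)\ge\mathbb E\vartheta^\tau-\vartheta^N\ge c_0$. □

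## 5. Convergence Analysis

We first reduce the simplex to a small number of boxes. Let $\mathcal D$ be the set of vectors $b\in\mathbb R^k$ whose coordinates are powers of two in $[1/(8m\kappa),4m\kappa]$. Thus $|\mathcal D|\le C\log^k(e\kappa)$. For $b\in\mathcal D$, define the affine map
$$w_b(v)=\frac{(b_1v_1,\dots,b_kv_k,1)}{1+\|b\|_1}.$$
It satisfies $\|w_b(v)\|_1\le5/2$ on $Q$ and $\|w_b(v)\|_1\ge1$ on $[1,2]^k$. Also,
$$\|w_b(v)-w_b(v')\|_1\le\|v-v'\|_\infty .$$

Given $\lambda\in\Lambda$, put $\lambda_i'=\max\{\lambda_i,1/(4m\kappa)\}$. Write $\lambda_i'/\lambda'_m=b_iv_i$ with $b=b(\lambda)\in\mathcal D$ and $v=v(\lambda)\in[1,2)^k$. Then $\|\lambda'-\lambda\|_1\le1/(4\kappa)$, and $\lambda'$ is a multiple of $w_b(v)$ by a factor at most $5/4$. Lemma 2.3 gives
$$r(x,\lambda)\le\tfrac54\,r\big(x,w_{b(\lambda)}(v(\lambda))\big)+\tfrac\epsilon4.\tag{5.1}$$

Let $U_0\subset[1,2]^k$ be a grid of at most $(5\kappa)^k$ points that is within $\ell_\infty$-distance $1/(8\kappa)$ of every point of $[1,2]^k$. For a failure probability $\beta\in(0,1]$, set
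$$\gamma=c_*\max\Big\{\frac1{\kappa^2},\frac1{T\log^m(eT)}\Big\},\qquad \ell=\big\lceil C_*\log(e\kappa T/\beta)\big\rceil .$$
The constant $c_*\le1/4$ is chosen small in Lemma 5.2. The constant $C_*$ is then chosen large; in particular, $\zeta\le\gamma$. Take $N$ from Lemma 4.4, and fix an integer $s\ge k$, depending only on $m$, with
$$2\binom s{k-1}(1-e^{-11})^{s-k+1}\le\frac14.\tag{5.2}$$

> **Algorithm 1: Gradient-free selection for (2.1)**
>
> For each $b\in\mathcal D$, set $U=U_0$ and repeat the following *round* until $U$ is empty.
>
> 1. Construct the densities of Section 4 for the current $U$. Draw $p_0\sim\nu$.
> 2. For $t=0,\dots,N-1$:
>    - If $\lfloor1/\gamma\rfloor$ divides $t$, set $x=x^0$.
>    - Draw $v_t,v_t^1,\dots,v_t^s$ independently from $\pi_{p_t}$.
>    - Run $\mathrm{Test}(x,w_b(v_t^j))$ for $j=1,\dots,s$. If all accept, record the pair $(x,\operatorname{conv}\{v_t^1,\dots,v_t^s\})$.
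>    - Replace $x$ by $\mathrm{Descend}(x,w_b(v_t))$ and record $(x,\{v_t\})$.
>    - Draw $p_{t+1}\sim\nu_{v_t}$.
> 3. For each $u\in U$, look for a pair $(x,Z)$ recorded in this round with $\operatorname{dist}_\infty(u,Z)\le1/(8\kappa)$. If there is one, set $x_{b,u}=x$ and delete $u$ from $U$.
>
> **Output:** $X(\lambda)=x_{b(\lambda),u}$, where $u\in U_0$ is nearest to $v(\lambda)$ in the $\ell_\infty$-norm.

The next two lemmas concern one round, conditionally on everything before it. Let $J_t$ be the number of moves made at step $t$.

**Lemma 5.1.** We have $\sum_{t<N}\mathbb EJ_t\le CT\gamma N$.

*Proof.* Let $x_t$ be the point returned by Descend at step $t$, and put $V_t=\Phi_{w_b(v_t)}(x_t)$. Given the history through this return, the law of $v_{t+1}$ depends only on $v_t$. Since every $\Phi_i$ is nonnegative, Lemma 4.2 yields
$$\mathbb E\Phi_{w_b(v_{t+1})}(x_t)\le(1+2\gamma)\,\mathbb EV_t .$$
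If there is no reset at step $t+1$, then (3.1) gives
$$\mathbb EV_{t+1}+\omega\,\mathbb EJ_{t+1}\le(1+2\gamma)\,\mathbb EV_t+4\omega\zeta .$$
At a reset, the right side is replaced by $5\Delta+4\omega\zeta$.

A block between resets has at most $1/\gamma$ steps. Divide the $j$th inequality of the block by $(1+2\gamma)^j$, starting at $j=0$, and sum. The expected number of moves in the block is at most
$$\frac{e^2(5\Delta+4\omega\zeta/\gamma)}{\omega}\le CT .$$
Since $N\ge1/\gamma$, there are at most $3\gamma N$ blocks. □

**Lemma 5.2.** If $c_*$ is sufficiently small, a round deletes at least $c_0|U|/2$ points in expectation.

*Proof.* Independently of the round, choose $u$ uniformly from $U$ and then $\tilde p$ uniformly from $R_u$. The sets $R_u$ are disjoint, so $\tilde p$ has density at most $\theta^{-k}$.

Let $B$ be the cube containing $\tilde p$, and let $\tau$ be the time of the first visit to $B$. By Lemma 4.4, $\mathbb P(\tau<N)\ge c_0$. On this event, $p_\tau$ is within $\sqrt\gamma$ of $R_u$. Given $u$, $\tilde p$ and the history through $p_\tau$, the vectors $v_\tau,v_\tau^1,\dots,v_\tau^s$ are independent with density $\pi_{p_\tau}$. It suffices to show that $u$ is deleted with probability at least $c_0/2$.

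*Case 1: $\gamma=c_*/\kappa^2$.* By Lemma 4.3(ii), the conditional probability that $\|v_\tau-u\|>1/(8\kappa)$ is at most $64(k+6)c_*$. For small $c_*$, this is at most $1/2$. Otherwise the record with set $\{v_\tau\}$ deletes $u$.

*Case 2: $\gamma=c_*/(T\log^m(eT))$.* Suppose that $u\notin\operatorname{conv}\{v_\tau^1,\dots,v_\tau^s\}$. Almost surely, the vectors $v_\tau^j-u$ then generate a full-dimensional cone different from $\mathbb R^k$. This cone has a facet. So some $k-1$ of the samples span with $u$ a hyperplane that has all the other samples on one side. By Lemma 4.3(i) and a union bound, this has conditional probability at most the left side of (5.2). Hence
$$\mathbb P\big(\tau<N,\ u\in\operatorname{conv}\{v_\tau^1,\dots,v_\tau^s\}\big)\ge3c_0/4.\tag{5.3}$$

Let $\mathcal R_t$ be the event that one of the $s$ tests at $v_t^1,\dots,v_t^s$ rejects. Given the history through $p_t$, each of these tests has the same law as the first test in the call to Descend. Therefore
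$$\mathbb P(\mathcal R_t)\le s\,\mathbb P(J_t\ge1)\le s\,\mathbb EJ_t .$$
Given the entire round, the probability that $\tilde p$ lies in the cube of $p_t$ is at most $\theta^{-k}h^k$. By Lemmas 4.3, 4.4 and 5.1,
$$\mathbb P(\tau<N,\ \mathcal R_\tau)\le\theta^{-k}h^k\sum_{t<N}\mathbb P(\mathcal R_t)\le CT\gamma\log^{m}(1/\gamma).$$
The last expression is at most $Cc_*(\log(1/c_*)+m+1)^m$, with $C$ independent of $c_*$. It is at most $c_0/4$ for small $c_*$. Subtracting this from (5.3) completes the proof. □

We can now state the main result.

**Theorem 5.3.** Suppose that Assumption 2.1 holds, $m\ge3$ and $\kappa,T\ge1$. Algorithm 1 terminates almost surely, and with probability at least $1-\beta$ its output is a $(\delta,\epsilon)$-Goldstein selection. Its expected number of queries is at most
$$C\,\frac{nL^2\Delta}{\delta\epsilon^3}\,\min\Big\{\frac{\Delta}{\delta\epsilon},\frac{L^2}{\epsilon^2}\Big\}^{(m-3)/2}\log^C(e\kappa T)\,\log\frac e\beta.\tag{5.4}$$
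The expected number of distinct values of $X$ is at most $CA^{(m-1)/2}\log^C(e\kappa T)$.

*Proof.* Fix $b$. By Lemma 5.2, the probability that $U$ is nonempty after $j$ rounds is at most $|U_0|(1-c_0/2)^j$. The expected number of rounds is therefore at most $C\log(e\kappa)$.

A round performs $(s+1)N+\sum_tJ_t$ tests. By Lemma 5.1, the conditional expectation of this number is at most $CN(1+T\gamma)$. We have $1/\gamma\le CA\log^m(eT)$, $A\le T$ and $k\ge2$. Hence
$$N\le CA^{k/2}\log^C(eT),\qquad N(1+T\gamma)\le CTA^{k/2-1}\log^C(eT).$$
Summing over rounds and over $b$, the expected total number of tests is at most
$$\bar N=CTA^{(m-3)/2}\log^C(e\kappa T).$$
This bound does not depend on $\ell$, provided $\zeta\le\gamma$.

A test costs $\ell K$ queries, and a move costs $K$. There are no more moves than tests, and $K\le Cn\kappa^2$. This proves (5.4). Each round records at most $2N$ points, which proves the bound on the number of values.

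By Lemma 3.3, the probability that some test accepts a pair with $r(x,w)>\epsilon/4$ is at most $\zeta\bar N$. This is at most $\beta$ when $C_*$ is large.

Suppose that no such acceptance occurs. By convexity in Lemma 2.3, every record $(x,Z)$ made for $b$ satisfies $r(x,w_b(v))\le\epsilon/4$ for all $v\in Z$. For each $\lambda$, the point $v(\lambda)$ is within $\ell_\infty$-distance $1/(4\kappa)$ of the set recorded with $X(\lambda)$. The Lipschitz bound in Lemma 2.3 gives
$$r\big(X(\lambda),w_{b(\lambda)}(v(\lambda))\big)\le\epsilon/2 .$$
By (5.1), $r(X(\lambda),\lambda)\le\epsilon$. □

Since $r\le L$ on $\Lambda$, the choice $\beta=1/\kappa$ gives a bound in expectation, in the form of [23, Theorem 4.3]:
$$\mathbb E\Big[\sup_{\lambda\in\Lambda}\operatorname{dist}\Big(0,\sum_i\lambda_i\partial_\delta F_i(X(\lambda))\Big)\Big]\le2\epsilon .$$

**Corollary 5.4.** Suppose that Assumption 2.1 holds with any $m\ge1$, that $\kappa,T\ge1$, and let $\lambda^1,\lambda^2,\lambda^3\in\Lambda$. With probability at least $1-\beta$, one can compute a map satisfying $r(X(\lambda),\lambda)\le\epsilon$ on the whole triangle $\operatorname{conv}\{\lambda^1,\lambda^2,\lambda^3\}$. The expected number of queries is $\tilde O(nL^2\Delta\delta^{-1}\epsilon^{-3})$, independently of $m$. For $m\le3$, the triangle can be all of $\Lambda$.

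*Proof.* The three functions $G_a=\langle\lambda^a,F\rangle$ satisfy Assumption 2.1. Clarke's sum rule gives $\partial_\delta G_a(x)\subset\sum_i\lambda_i^a\partial_\delta F_i(x)$. Apply Theorem 5.3 to $(G_1,G_2,G_3)$ and use convexity of each $\partial_\delta F_i(x)$. □

## 6. Lower Bound

We place independent estimation problems at locations that different multipliers are forced to use. The final step is Assouad's method, as used for two-point convex optimization in [8].

**Theorem 6.1.** Let $n\ge m\ge3$ and $A\ge(2080(m-1))^2$.

(i) On some instance satisfying Assumption 2.1, every $(\delta,\epsilon)$-Goldstein selection takes at least $cA^{(m-1)/2}$ values.

(ii) Suppose that a randomized algorithm returns such a selection with probability at least $3/4$ on every instance satisfying Assumption 2.1. Then, on some noisy instance, its expected number of queries is at least
$$c\,\frac{n^2}{n+\log A}\,\frac{L^2}{\epsilon^2}\,A^{(m-1)/2}.$$

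*Proof.* Write $x=(z,y)\in\mathbb R^k\times\mathbb R^d$, where $k=m-1$ and $d=n-k\ge n/m$. Let $x^0=0$, and set
$$G=40\epsilon,\qquad M=\Big\lfloor\frac{\sqrt A}{2080k}\Big\rfloor,\qquad R=\frac{\Delta}{33k^2M^2G},\qquad \mu=\frac GR,$$
$$b=8kMG,\qquad R'=\frac{2b}\mu,\qquad a=\frac G{4\sqrt d}.$$
Then $M\ge1$, and $A\le T$ implies $\delta\le R/40$. For $t>0$, let $H_t$ be the Huber function defined by $H_t(0)=0$ and $\nabla H_t=\mu\Pi_t$.

For $j\in\{1,\dots,M\}^k$, let $z^j=8Rj$ and
$$\chi_j(z)=\min\Big\{1,\Big(2-\frac{\|z-z^j\|}{2R}\Big)_+\Big\}.$$
At most one $\chi_j$ is positive at any point. For a family $\Theta=(\Theta^j)_j$ of vectors in $\mathbb R^d$, put
$$W_\Theta(z,y)=\sum_j\chi_j(z)\langle\Theta^j,\Pi_Ry\rangle .$$
If $\max_j\|\Theta^j\|=t$, then $|W_\Theta|\le tR$. Moreover, $W_\Theta$ is $t/2$-Lipschitz in $z$ and $t$-Lipschitz in $y$.

Given hidden sign vectors $\alpha^j\in\{-1,1\}^d$, define
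$$f_m(x,\xi)=H_{R'}(z)+H_R(y)-W_{a\alpha+\xi}(z,y),\qquad f_i(x,\xi)=f_m(x,\xi)-bz_i\quad(i\le k).$$
The entries of $\xi$ are independent centered Gaussians with variance
$$\varsigma^2=\frac{L^2}{64(d+k\log M)}.$$

*Assumption 2.1 holds.* The mean objectives have Lipschitz constant at most
$$3b+2G\le1040kM\epsilon\le L/2 .$$
So we may take $L(\xi)=L/2+2\max_j\|\xi^j\|$. Since $\mathbb E e^{\|\xi^j\|^2/(4\varsigma^2)}=2^{d/2}$, Jensen's inequality gives
$$\mathbb E\max_j\|\xi^j\|^2\le4\varsigma^2(d+k\log M)=L^2/16 .$$
Thus $\mathbb EL(\xi)^2\le L^2$. Finally, $F_i(0)=0$ and
$$\inf F_i\ge-\frac{b^2}{2\mu}-\frac{GR}4\ge-\Delta .$$

*A selection reveals the signs.* Define $\lambda^j\in\Lambda$ by $\lambda_i^j=j_i/(kM)$ for $i\le k$. The objectives differ by linear functions, so
$$\sum_i\lambda_i^j\partial_\delta F_i(x)=\partial_\delta F_m(x)-(\mu z^j,0).$$
Suppose that $r(x,\lambda^j)\le\epsilon$. Considering the two blocks of coordinates separately gives
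$$\mu\|\Pi_{R'}z-z^j\|\le\epsilon+\mu\delta+\frac G8<\frac G2,\qquad \mu\|\Pi_Ry\|\le\epsilon+\mu\delta+\frac G4<\frac G2 .$$
As $\|z^j\|\le R'/2$, neither projection lies on the boundary of its ball. Hence $\|z-z^j\|<R/2$ and $\|y\|<R/2$. Different $j$ therefore require different points, which proves (i).

On a neighborhood of the $\delta$-ball around $x$, the $y$-gradient of $F_m$ at $(z',y')$ is $\mu y'-a\alpha^j$. Consequently,
$$\|\mu y-a\alpha^j\|\le\epsilon+\mu\delta\le G/20 .$$
The signs of $y$ thus differ from $\alpha^j$ in at most $(G/20)^2/a^2=d/25$ coordinates.

*The signs are costly to learn.* Suppose that the algorithm makes at most $\bar q$ queries in expectation on each of these instances. Stop it before it exceeds $20\bar q$ queries. It still succeeds with probability at least $7/10$. Its output then gives an estimate of $\alpha$ whose expected fraction of wrong signs is at most $3/10+1/25$.

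Let $\mathbb P_\alpha$ be the law of the stopped transcript, including the internal randomness. Let $\alpha^{(e)}$ be $\alpha$ with coordinate $e$ flipped. The answer to a query is a known function of the orthogonal projection of $a\alpha+\xi$ onto a subspace of dimension at most two, determined by the query.

Write $P$ for this projection, and identify $e$ with its coordinate vector. The query contributes at most $2a^2\|Pe\|^2/\varsigma^2$ to the divergence for coordinate $e$. Since $\sum_e\|Pe\|^2\le2$, the chain rule gives
$$\sum_e\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha^{(e)}})\le\frac{80\,\bar q\,a^2}{\varsigma^2}.$$

Let $\overline{\mathrm{TV}}$ be the total variation distance between $\mathbb P_\alpha$ and $\mathbb P_{\alpha^{(e)}}$, averaged over $\alpha$ and $e$. Under uniformly random signs, every estimate has expected error fraction at least $(1-\overline{\mathrm{TV}})/2$. Hence $\overline{\mathrm{TV}}\ge1/4$. Pinsker's and Jensen's inequalities now give
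$$\frac1{16}\le\frac{40\,\bar q\,a^2}{\varsigma^2\,dM^k}.$$
Substituting $a$, $\varsigma$ and $M$ proves (ii). □

If $\delta\ge\Delta\epsilon/L^2$, then $A=T$. In this case, under the conditions of Theorem 6.1, the query complexity with noisy values is
$$\tilde\Theta\Big(\frac{nL^2}{\epsilon^2}\Big(\frac{\Delta}{\delta\epsilon}\Big)^{(m-1)/2}\Big).$$
Under the conditions of Theorem 6.1, the number of points returned is optimal up to logarithms on both sides of this threshold.

## 7. Conclusion

Goldstein stationary points for all multipliers can be computed from function values at a cost far below that of solving each weighted problem separately. For fixed $m\ge3$, $n\ge m$ and sufficiently large $A$, the query bound is optimal up to logarithms when the values are noisy and $\delta\ge\Delta\epsilon/L^2$.

For smaller $\delta$, our upper and lower query bounds differ by a factor $T/\kappa^2$, apart from logarithms. We do not claim optimality for exact values. The constants and logarithmic powers grow with $m$, and we have not bounded the arithmetic cost of constructing and sampling the weights. As in [23], the guarantee concerns stationarity and does not imply global Pareto optimality.

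## References

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[2] E. Bergou, Y. Diouane, and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia, 1990.

[5] A. Cristofari, M. De Santis, S. Lucidi, and G. Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.

[6] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *International Conference on Machine Learning*, 2023.

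[7] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7:269–281, 1979.

[8] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61:2788–2806, 2015.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[10] M. L. Eaton. A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains. *Annals of Statistics*, 20:1147–1179, 1992.

[11] B. Gebken and S. Peitz. An efficient descent method for locally Lipschitz multiobjective optimization problems. *Journal of Optimization Theory and Applications*, 188:696–723, 2021.

[12] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

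[13] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. In *Conference on Learning Theory*, 2023.

[14] L. Jiang, C. Huang, and L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.

[15] Y. Jin, M. Olhofer, and B. Sendhoff. Dynamic weighted aggregation for evolutionary multi-objective optimization: Why does it work and how? In *Genetic and Evolutionary Computation Conference*, 2001.

[16] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 25, 2024.

[17] T. Lin, Z. Zheng, and M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *Advances in Neural Information Processing Systems*, 35:26160–26175, 2022.

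[18] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[19] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[20] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

[22] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *International Conference on Machine Learning*, 2020.

[23] Y. Zhao, C.-L. You, and W. Chen. Gradient-free methods for nonsmooth nonconvex multiobjective optimization. *Optimization Eruditorum*, 2(3):157–164, 2025.
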